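# Controlling Worldviews: A Short Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ba, Dmitriev, Hang, and Papazyan (2025) study a sender who uses a stationary rule to disclose selected outcomes of an inferior bandit arm. The agent observes only the other arm and uses a Bayes factor to decide whether the sender is biased. Their main result identifies the limit of this Bayes factor and gives conditions under which the agent is misled almost surely. We give a short, self-contained proof for any prior with finite or countably infinite support. It rests on one lemma, applied in the same way to both of the agent's models. It uses no law of large numbers, relative entropy, or martingale convergence theorem. It also covers two clauses of the result that the original paper argues only informally.

**Keywords:** misspecified learning, model switching, Bayes factors, selective disclosure, Hellinger affinity.

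## 1 Introduction

A source that reports only true facts can still deceive by choosing which facts to report. Ba, Dmitriev, Hang, and Papazyan (2025), henceforth BDHP, show that the deception can outlast both unlimited data and a suspicious audience. Their sender withholds outcomes of a bad project so that her reports look like honest reports about a good one. Their agent compares a correct model, in which she is biased, with an incorrect one, in which she is not.

The main result of BDHP consists of their Propositions 1 and 2. Suppose the sender has exclusive access to the bad project and imitates a success rate in the support of the agent's discrete prior. Then the Bayes factor converges to the prior odds of the true rate against the imitated rate. If the imitated rate exceeds that of the good project, and these odds lie below the agent's lower switching threshold, he is misled almost surely.

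We ask how little is needed to prove this. Like BDHP, we divide each model's likelihood by the true likelihood, which gives a prior-weighted sum over states. A state that reproduces the true distribution of signals contributes its prior weight at every date. For any other state, the square root of the contribution has a geometrically decreasing mean, so the contribution vanishes. With finite support, this already proves Proposition 1. The posterior on a fitting state is its prior weight divided by the same sum, so beliefs and actions need no further limit argument.

BDHP instead take logarithms, apply the law of large numbers, and sign the resulting limit for the incorrect model. They appeal to standard learning results for the correct model, and they repeat the calculation for their extension. Here one lemma replaces all of these steps.

A first-passage inequality, which is part of that lemma, lets us prove the full statement. It handles infinite supports, where limits cannot simply be taken term by term. It also supplies the positive-probability claim of Proposition 2(iii). The appendix of BDHP proves neither that claim nor the divergence claim of Proposition 1. Finally, the lemma yields their Proposition 3, which concerns an agent who observes the arm he plays and eventually settles on one arm.

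**Related Literature** The model and all three propositions are due to BDHP, whose proof is the only one we know. We work from their version of February 3, 2025. Zhao (2026) cites a later version, which we have not seen. The switching rule comes from Ba (2026), as does the idea of using a maximal inequality to stop an agent with concentrated beliefs from switching. Ko (2025) applies the same rule to repeated persuasion.

The ingredients of our lemma are classical, and we prove both. The first-passage inequality is due to Ville (1939). Square roots of likelihood ratios were used by Kakutani (1948), and were applied to posterior consistency by Walker and Hjort (2001) and Walker (2004). Identity (4) below is an instance of the formula of Besag (1989) and Chib (1995).

One could obtain the finite limit in Proposition 1 from that identity and the consistency theorem of Doob (1949). That route leaves the convergence to a theorem whose proof uses martingale convergence and the law of large numbers (see Miller, 2018). Our contribution is the reduction of the whole result to one elementary lemma, together with the construction that proves Proposition 2(iii).

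## 2 Model

### 2.1 Preliminaries

**Arms** Arms $a_1$ and $a_2$ yield independent Bernoulli payoffs in periods $t=1,2,\ldots$. A *state* is a pair $\mu=(\mu_1,\mu_2)$ of success rates. Agent's prior is $p(\mu)=p(\mu_1)p(\mu_2)$, where $p$ is a probability mass function with finite or countably infinite support $\mathcal M\subset[0,1]$. The true state $\mu^*\in\mathcal M^2$ is fixed and satisfies $\mu_1^*>\mu_2^*$.

**Signals** In each period Agent sees the payoff of $a_1$, whichever arm he activates. He also receives a message about $a_2$: a success $s$, a failure $f$, or silence. Sender sees the payoff of $a_2$ with probability $\gamma$. Her *strategy* is to pass on an observed success with probability $d_{2,s}$ and an observed failure with probability $d_{2,f}$, independently across periods.

**Subjective models** Fix $0<\hat\gamma<\gamma\le1$. In state $\mu$, both of Agent's models treat periods as i.i.d. and the payoff of $a_1$ as Bernoulli$(\mu_1)$, independent of the message. They assign the following probabilities to messages, with the remainder going to silence.

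| Model | $s$ | $f$ |
|---|---|---|
| Biased, $m_b$ | $\gamma\mu_2d_{2,s}$ | $\gamma(1-\mu_2)d_{2,f}$ |
| Unbiased, $m_{ub}$ | $\hat\gamma\mu_2$ | $\hat\gamma(1-\mu_2)$ |

**Likelihoods** Let $h_t$ be the history of the first $t$ observations. For $k\in\{b,ub\}$, let $P_{k,\mu}(h)$ be the probability of history $h$ under model $m_k$ in state $\mu$. The true law is $P=P_{b,\mu^*}$. The Bayes factor, or conditional likelihood ratio, is

$$\mathrm{CLR}_t=\frac{P_b(h_t)}{P_{ub}(h_t)},\qquad\text{where } P_k(h)=\sum_{\mu\in\mathcal M^2}p(\mu)P_{k,\mu}(h).$$

It equals $+\infty$ if the denominator vanishes.

**Switching and actions** Fix $\alpha\ge1$. Agent's initial model is arbitrary and may be random. In period $t+1$ he holds $m_b$ if $\mathrm{CLR}_t>\alpha$, holds $m_{ub}$ if $\mathrm{CLR}_t<1/\alpha$, and otherwise keeps his previous model. He activates an arm with the highest posterior mean under the model he holds.

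**Definition 1.** Sender's strategy is *consistent with* $\hat\mu_2\in[0,1]$ if

$$\gamma\mu_2^*d_{2,s}=\hat\gamma\hat\mu_2\qquad\text{and}\qquad\gamma(1-\mu_2^*)d_{2,f}=\hat\gamma(1-\hat\mu_2).\tag{1}$$

### 2.2 Discussion of the Model

**Endpoints.** BDHP define consistency for $\hat\mu_2\in(0,1)$, where their definition agrees with ours. We also admit $0$ and $1$. This is needed for the dichotomy in Proposition 1 when $\mathcal M$ contains an endpoint, because a strategy that solves (1) at that endpoint produces a finite limit. We use their restriction to $(0,1)$ only in Propositions 2(iii) and 3, and state it there.

**Other conventions.** The condition $\hat\gamma>0$ is implicit in BDHP. Without it, a silent Sender would be consistent with every rate. Their feasibility condition holds automatically whenever some strategy is consistent with $\hat\mu_2\in\mathcal M$.

## 3 Analysis

We start with the lemma. Let observations be i.i.d. with law $q$ on a finite set. Let $(q_\theta)$ be a finite or countable family of laws on that set, with weights $w_\theta\ge0$ of finite sum. Write $P(h)$ and $P_\theta(h)$ for the probabilities of a history under i.i.d. sampling from $q$ and $q_\theta$. Say that $\theta$ *fits* if $q_\theta=q$, and put

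$$Z_t=\sum_\theta w_\theta\frac{P_\theta(h_t)}{P(h_t)},\qquad\text{so that } Z_0=\sum_\theta w_\theta .$$

**Lemma 1.**

*(a) For every $c>0$, the probability that $Z_t\ge c$ for some $t\geq 0$ is at most $Z_0/c$.*

*(b) Almost surely, $Z_t$ converges to the total weight of the $\theta$ that fit.*

All proofs are in Appendix A.

### 3.1 Environment: Agent Observes Arm 1

**Proposition 1.** *If Sender's strategy is consistent with some $\hat\mu_2\in\mathcal M$, then almost surely*

$$\mathrm{CLR}_t\to\lambda:=\frac{p(\mu_2^*)}{p(\hat\mu_2)}.$$

*If it is consistent with no element of $\mathcal M$, then $\mathrm{CLR}_t\to+\infty$ almost surely.*

In the long run each model is credited with the prior weight of its fitting states. A consistent strategy gives each model exactly one such state. An inconsistent strategy leaves $m_{ub}$ with none.

Say that Agent *settles on* a model or an arm if he uses it in all but finitely many periods.

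**Proposition 2.** *Let Sender's strategy be consistent with $\hat\mu_2\in\mathcal M$.*

*(i) When $\hat\mu_2<\mu_1^*$, Agent almost surely settles on $a_1$.*

*(ii) When $\hat\mu_2>\mu_1^*$ and $\lambda>\alpha$, he almost surely settles on $(m_b,a_1)$.*

*(iii) When $\mu_1^*<\hat\mu_2<1$ and $1/\alpha<\lambda<\alpha$, he almost surely settles on either $(m_b,a_1)$ or $(m_{ub},a_2)$. Each outcome has positive probability, whatever his initial model.*

*(iv) When $\hat\mu_2>\mu_1^*$ and $\lambda<1/\alpha$, he almost surely settles on $(m_{ub},a_2)$.*

For part (iii), BDHP suggest that an extreme early sample can lock Agent into either model. Our proof exhibits such a sample. As long as Sender has never been silent, the two models have the same posterior over states. A suitable run of disclosures concentrates this posterior on the fitting state of one model, and Agent then adopts the *other* model. This single run both triggers the switch and, by Lemma 1(a), makes it permanent with positive probability.

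**Example 1.** Take the parameters of Figure 3 in BDHP: $\gamma=1$, $\hat\gamma=0.65$, $\mu^*=(0.5,0.4)$, $p(0.4)=0.2$, and $p(0.6)=0.4$. The strategy $(d_{2,s},d_{2,f})=(39/40,13/30)$ is consistent with $\hat\mu_2=0.6$, so $\lambda=1/2$. Agent is misled almost surely if $\alpha<2$. He is misled with probability strictly between zero and one if $\alpha>2$.

### 3.2 Environment: Agent Observes the Active Arm

Now Agent sees the payoff of the arm he activates, and the message concerns the other arm. Messages about $a_i$ follow the table in Section 2.1 with index $i$ in place of $2$. Likelihoods are products of one-period probabilities given the arms chosen.

Through period $T$, let $\bar x^s_{i,T}$ and $\bar x^f_{i,T}$ count the successes and failures of $a_i$ that Agent saw himself. Let $\bar y^s_{i,T}$ and $\bar y^f_{i,T}$ count those that Sender disclosed.

**Proposition 3.** *Suppose that, for each $i\in\{1,2\}$, condition (1) holds with index $i$ for some $\hat\mu_i\in\mathcal M\cap(0,1)$. Almost surely, if Agent activates $a_i$ in every period from some $T$ on, and $a_j$ is the other arm, then*

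$$\mathrm{CLR}_t\to\frac{p(\mu_j^*)}{p(\hat\mu_j)}
\left(\frac{\mu_j^*}{\hat\mu_j}\right)^{\bar x^s_{j,T}}
\left(\frac{1-\mu_j^*}{1-\hat\mu_j}\right)^{\bar x^f_{j,T}}
\left(\frac{\hat\mu_i}{\mu_i^*}\right)^{\bar y^s_{i,T}}
\left(\frac{1-\hat\mu_i}{1-\mu_i^*}\right)^{\bar y^f_{i,T}}.$$

The early sample only changes the weights in Lemma 1. The proof treats every possible early sample at once. It therefore avoids conditioning on the date of the last switch, which need not be a stopping time.

## 4 Concluding Remarks

The three propositions of BDHP follow from one fact about i.i.d. data and discrete priors: a model's likelihood, divided by the true likelihood, converges to the prior weight of its fitting states. The proof does not depend on which model is correct. This is why Agent cannot detect a consistent Sender in the baseline environment, and why one argument serves for both models.

Like the original statements, ours leave aside the ties $\hat\mu_2=\mu_1^*$ and $\lambda\in\{\alpha,1/\alpha\}$. Proposition 3 does not assert that Agent settles on an arm.

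## A Proofs

### A.1 Proof of Lemma 1

*Proof.* (a) Let $H$ be the set of positive-probability histories at which $Z$ reaches $[c,\infty)$ for the first time. No member of $H$ extends another, so $\sum_{h\in H}P_\theta(h)\le1$ for each $\theta$. Hence

$$c\sum_{h\in H}P(h)\le\sum_{h\in H}\sum_\theta w_\theta P_\theta(h)\le Z_0 .$$

(b) A fitting $\theta$ contributes $w_\theta$ at every date, so we may assume that none fits. For each $\theta$ we then have

$$\rho_\theta:=\sum_o\sqrt{q(o)q_\theta(o)}=1-\tfrac12\sum_o\left(\sqrt{q(o)}-\sqrt{q_\theta(o)}\right)^2<1,$$

where $o$ ranges over one-period observations. By independence,

$$\mathbb E\sum_{t\ge0}\sqrt{\frac{P_\theta(h_t)}{P(h_t)}}=\sum_{t\ge0}\rho_\theta^{\,t}<\infty .$$

The random series is thus finite almost surely, so its terms tend to zero. This proves (b) for a finite family.

For an infinite family, it shows that deleting finitely many $\theta$ almost surely leaves $\limsup Z_t$ unchanged. Such a deletion makes $Z_0$ as small as we wish. By (a), $\Pr(\limsup Z_t>c)=0$ for every $c>0$. ∎

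### A.2 Proof of Proposition 1

*Proof.* Apply Lemma 1(b) to each model $m_k$, with $\theta=\mu$ and $w=p$. Almost surely,

$$\frac{P_k(h_t)}{P(h_t)}\to W_k:=\text{the prior weight of the states that fit under } m_k.\tag{2}$$

The true state fits under $m_b$, so $W_b>0$. A state fits under $m_{ub}$ exactly when its first coordinate is $\mu_1^*$ and its second solves (1). If no element of $\mathcal M$ solves (1), then $W_{ub}=0$ and $\mathrm{CLR}_t\to+\infty$.

Suppose $\hat\mu_2\in\mathcal M$ solves (1). Since $\hat\gamma>0$, the probabilities $d_{2,s}$ and $d_{2,f}$ are not both zero. Within either model, distinct states therefore give distinct one-period laws. The only fitting states are

$$\mu^b=(\mu_1^*,\mu_2^*)\ \text{ under } m_b\qquad\text{and}\qquad\mu^{ub}=(\mu_1^*,\hat\mu_2)\ \text{ under } m_{ub}.$$

Thus $\mathrm{CLR}_t\to W_b/W_{ub}=p(\mu^b)/p(\mu^{ub})=\lambda$. ∎

### A.3 Proof of Proposition 2

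*Proof.* Let $\pi_{k,t}$ be the posterior probability of $\mu^k$ under $m_k$. Since $P_{k,\mu^k}=P$, Bayes' rule and (2) give

$$\pi_{k,t}=\frac{p(\mu^k)P(h_t)}{P_k(h_t)}\to1\quad\text{almost surely}.\tag{3}$$

Success rates are bounded, so the posterior mean under $m_k$ tends to $\mu^k$. Eventually, then, $m_b$ recommends $a_1$, while $m_{ub}$ recommends $a_1$ if $\hat\mu_2<\mu_1^*$ and $a_2$ if $\hat\mu_2>\mu_1^*$. This proves (i).

By Proposition 1, $\mathrm{CLR}_t$ eventually stays above $\alpha$ in case (ii) and below $1/\alpha$ in case (iv), which proves those parts. In case (iii) it eventually stays between the thresholds, so Agent settles on one model and on its recommended arm.

It remains to show that each model has positive probability in case (iii). The equality in (3) yields

$$\mathrm{CLR}_t=\lambda\,\frac{\pi_{ub,t}}{\pi_{b,t}}.\tag{4}$$

Since $\lambda<\alpha$, we can choose $\varepsilon\in(0,1)$ with $\lambda/(1-\varepsilon)<\alpha$ and $\lambda\varepsilon/(1-\varepsilon)<1/\alpha$.

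*Step 1: Agent adopts $m_{ub}$.* Since $0<\hat\mu_2<1$, condition (1) makes $d_{2,s}$, $d_{2,f}$, and the true probabilities of $s$ and $f$ all positive. On a history without silence, the factors $\gamma d_{2,s}$, $\gamma d_{2,f}$, and $\hat\gamma$ cancel from Bayes' rule. Both models then have the posterior of an observer who sees both arms directly.

Apply Lemma 1(b) to this observer, with payoffs drawn at the rates $\mu^b$. As in (3), his posterior on $\mu^b$ tends to one, so it exceeds $1-\varepsilon$ after some finite record that can occur at these rates. Read that record as a history $g$ without silence, of length $n$. Then $P(g)>0$, because the record of $a_1$ was drawn at the true rate and both $s$ and $f$ are possible.

After $g$ we have $\pi_{b,n}>1-\varepsilon$. Since $\mu^{ub}\ne\mu^b$, we also have $\pi_{ub,n}<\varepsilon$. By (4), $\mathrm{CLR}_n<1/\alpha$, so Agent holds $m_{ub}$ in period $n+1$.

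*Step 2: He may keep it forever.* Given $g$, the process $(1/\pi_{b,n+t})_{t\ge0}$ is the process $Z$ of Lemma 1 for the subsequent observations under $m_b$, with weights

$$w_\mu=\frac{p(\mu)P_{b,\mu}(g)}{p(\mu^b)P(g)}.$$

It starts below $1/(1-\varepsilon)<\alpha/\lambda$. By Lemma 1(a), with positive probability it never reaches $\alpha/\lambda$. On that event, (4) gives $\mathrm{CLR}_t\le\lambda/\pi_{b,t}<\alpha$ for all $t\ge n$, so Agent never leaves $m_{ub}$.

Exchanging the labels $b$ and $ub$ replaces $\mathrm{CLR}_t$ and $\lambda$ by their reciprocals. Since $1/\lambda<\alpha$, the same two steps show that Agent settles on $m_b$ with positive probability. ∎

### A.4 Proof of Proposition 3

*Proof.* The argument does not use the ranking of the arms, so take $i=1$ and $j=2$. Condition (1) and $\hat\mu_1,\hat\mu_2\in(0,1)$ force $\mu_1^*,\mu_2^*\in(0,1)$. Hence all the denominators below are positive.

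Draw in advance, for every period, both payoffs and the message Sender would send about each arm. Fix a date $T$ and a history $g$ of length $T$. The observations that $a_1$ would produce after date $T$ are i.i.d., with the law of Section 2.1. Apply Lemma 1(b) to them, with weights $p(\mu)P_{k,\mu}(g)$ for model $m_k$. The fitting states are again $\mu^b$ and $\mu^{ub}$. So the CLR of $g$ followed by these observations converges almost surely to

$$\frac{p(\mu_2^*)}{p(\hat\mu_2)}\cdot\frac{P_{b,\mu^b}(g)}{P_{ub,\mu^{ub}}(g)}.$$

There are countably many pairs $(T,g)$, so almost surely this holds for all of them at once. In particular it holds for the realized history whenever Agent activates $a_1$ from $T$ on.

We evaluate the last ratio period by period. A period in which $a_1$ is active contributes $1$, since both states fit. A period in which $a_2$ is active contributes two factors:

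- Agent's own observation contributes $\mu_2^*/\hat\mu_2$ for a success and $(1-\mu_2^*)/(1-\hat\mu_2)$ for a failure.
- By (1) for arm 1, the message contributes $\hat\mu_1/\mu_1^*$ for $s$, $(1-\hat\mu_1)/(1-\mu_1^*)$ for $f$, and $1$ for silence.

Multiplying these factors gives the stated limit. ∎
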